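# A note on how often the alternative Newton step in barrier function methods can be infeasible

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the parameter of a logarithmic barrier function is multiplied by a fixed $\sigma\in(0,1)$, the alternative Newton step of Conn, Gould and Toint is eventually feasible on nondegenerate problems. We ask how often it can fail before then. Consider convex quadratic programs with $m$ linear constraints and a well-defined barrier trajectory, solved with equal weights, no shifts and exact inner minimization. Put $m_\sigma=(1+\sigma)^2/(1-\sigma)^2$. The step never fails if $m<m_\sigma$. If $m>m_\sigma$, it can fail at least $2^{(m-m_\sigma-5)/2}$ times, even on a nondegenerate, strictly convex problem with simple bounds. It never fails more than $m(m+1)2^m(1+\sigma^{-1}\log 2m)$ times, whether or not the problem is degenerate. On a second bound-constrained family, every reduction with $1-\sigma\ge 13/\sqrt m$ fails throughout an exponentially long range of the logarithm of the parameter. If concave quadratic constraints are allowed, failure can continue indefinitely precisely when $m\ge 2m_\sigma-1$.

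**Keywords:** Barrier functions, Newton's method, quadratic programming, lower bounds.

**Mathematics Subject Classifications:** 65K05, 90C20, 90C51

## 1 Introduction

This note concerns the solution of

$$\underset{x\in\Re^n}{\text{minimize}}\quad f(x)\quad\text{subject to}\quad c_i(x)\ge 0,\quad i=1,\dots,m, \tag{1.1}$$

by means of the traditional barrier function

$$\Psi(x,\mu)=f(x)-\mu\sum_{i=1}^m\log c_i(x) \tag{1.2}$$

(see Fiacco and McCormick, 1968). The $k$-th outer iteration finds a strictly feasible point with

$$\|\nabla_x\Psi(x^{(k)},\mu^{(k)})\|\le\omega^{(k)} \tag{1.3}$$

and then sets $\mu^{(k+1)}=\sigma\mu^{(k)}$, where $0<\sigma<1$.

M. H. Wright (1995) explained why the first Newton step for the new barrier function is liable to be infeasible when $\sigma<\frac12$. Conn, Gould and Toint (1994) proposed keeping the old multiplier estimates in the second-order model for this one step. They argued that, on a nondegenerate problem, the resulting *alternative* step is feasible for all large $k$, and they reported savings on bound-constrained quadratic programs. The local theory of this and related steps has been developed by Dussault (1995), S. J. Wright (2001), Gould *et al.* (2001) and Heeman and Forsgren (2025), among others.

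We examine how far the two qualifications, "nondegenerate" and "for all large $k$", can be removed. Say that the step *fails* if it does not lead to a strictly feasible point, and define

$$m_\sigma=\left(\frac{1+\sigma}{1-\sigma}\right)^2. \tag{1.4}$$

For a convex quadratic objective, a well-defined trajectory of barrier minimizers and exact inner minimization, we find the following.

1. With linear constraints, there are no failures if $m<m_\sigma$. Once $m>m_\sigma$, there may be $2^{(m-m_\sigma-5)/2}$ of them, even for a nondegenerate bound-constrained problem. There are never more than $m(m+1)2^m(1+\sigma^{-1}\log 2m)$, whatever the data.

2. Adapting $\sigma$ does not avoid the difficulty. For each multiple $m\ge8$ of four, there is a nondegenerate bound-constrained problem on which every $\sigma\le1-13/\sqrt m$ fails at every $\mu$ in an interval of logarithmic length $L\ge2^{m/4}/\sqrt m$. Following its trajectory to within a factor of two in each variable takes $\Omega(L\sqrt m/d)$ polynomial arcs of degree $d$. The order $\sqrt m$ is best possible in both statements.

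3. With concave quadratic constraints, infinitely many failures are possible if and only if $m\ge2m_\sigma-1$.

The closest earlier work concerns lower bounds for path following in linear programming. One line runs from Sonnevend *et al.* (1991) and Todd and Ye (1996) to the Klee–Minty cubes with repeated constraints of Deza *et al.* (2008). In this line, Mut and Terlaky (2014) show, for each $\epsilon>0$, that a predictor-corrector method may need $m^{1/2-\epsilon}$ steps for a constant reduction in $\mu$. In a second line, Allamigeon *et al.* (2018, 2022) obtain exponentially many steps, even in wide neighbourhoods, by passing to a tropical limit. For the logarithmic barrier, the slopes of $\log c_i$ against $\log\mu$ lie in $[0,1]$ in that limit. Failure of the alternative step needs a slope above one, and so is not visible there.

To our knowledge, the example in item 2 is the first to attain the full order $\sqrt m$ at every point of an exponentially long interval. It also contrasts with the result of Vladu (2025) that about $m^{1/3}$ predictor-corrector steps per constant reduction suffice for bound-constrained problems whose Hessian is an M-matrix.

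Our construction adapts the repeated folding with which Ben-Tal and Nemirovski (2001) approximate the second-order cone by a polyhedron. It also borrows the use of repeated constraints from Deza *et al.* (2008). The new observation is that, with hyperbolic rotations and suitable final constraints, the barrier trajectory can be written down exactly.

Section 2 fixes the notation and Section 3 derives a test for failure. Linear constraints are treated in Section 4. Section 5 deals with quadratic constraints and with the weights of Jittorntrum and Osborne (1980). We make no claims about shifted barrier functions.

## 2 Notation

Throughout, $f$ is a convex and each $c_i$ a concave polynomial of degree at most two. We write $g$ and $a_i$ for their gradients, $A$ for the matrix with rows $a_i^T$, and $H=\nabla_{xx}f-\sum_i\lambda_i\nabla_{xx}c_i$. The diagonal matrix with entries $d_i$ is $D[d_i]$, the vector of ones is $\mathbf 1$, and norms are Euclidean.

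A problem is *admissible* if, for every $\mu>0$, the function $\Psi(\cdot,\mu)$ has a minimizer $x(\mu)$ at which its Hessian is positive definite. This minimizer is unique and, by the implicit function theorem, analytic in $\mu$. We put $\lambda_i(\mu)=\mu/c_i(x(\mu))$, so that $g=A^T\lambda$ along the trajectory. Unless we say otherwise, $x^{(k)}=x(\mu^{(k)})$.

A linear program is admissible as soon as $A$ has full column rank and a minimizer exists for one value of $\mu$. Indeed, $f$ is then a positive combination of the $c_i$ plus a constant, so every $\Psi(\cdot,\mu)$ has compact level sets.

A *regular* problem is a strictly convex quadratic program in $m$ variables, with constraints $x_i\ge0$ and a strictly complementary solution. Regular problems are admissible and satisfy all the usual nondegeneracy assumptions.

Finally, we set $\theta=1-\sigma$ and $t=\frac12\log\mu$. A dot denotes differentiation with respect to $\log\mu$, and a prime differentiation with respect to $t$.

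## 3 Motivation

When the weights on the logarithms change from $w^{(k)}$ to $w^{(k+1)}$, the alternative step at $x^{(k)}$ solves

$$\bigl(H+A^TD[\lambda_i/c_i]A\bigr)\,\delta x^A=-\bigl(g-A^TD[1/c_i]\,w^{(k+1)}\bigr),\qquad\lambda_i=w_i^{(k)}/c_i. \tag{3.1}$$

For (1.2) we have $w^{(k)}=\mu^{(k)}\mathbf 1$, and the right-hand side at $x(\mu)$ is $-\theta A^T\lambda$. Differentiating $g=A^T\lambda$ gives

$$\bigl(H+A^TD[\lambda_i/c_i]A\bigr)\,\dot x=A^T\lambda. \tag{3.2}$$

Hence $\delta x^A=-\theta\dot x$. This is also the primal part of the primal-dual Newton step from $(x(\mu),\lambda(\mu))$, so our conclusions apply to that step too.

Along the trajectory, define

$$\rho_i=\frac{a_i^T\dot x}{c_i},\qquad y_i=2\rho_i-1=(\log c_i-t)',\qquad\kappa_i=-\frac{\dot x^T(\nabla_{xx}c_i)\dot x}{c_i}\ge0. \tag{3.3}$$

Since $c_i$ is quadratic,

$$c_i(x+\delta x^A)/c_i(x)=1-\theta\rho_i-\tfrac12\theta^2\kappa_i. \tag{3.4}$$

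As $2/\theta=1+\sqrt{m_\sigma}$, it follows that, for linear constraints,

$$\text{the step fails}\iff\max_i y_i\ge\sqrt{m_\sigma}. \tag{3.5}$$

We next use a standard estimate from the analysis of short-step methods. Multiplying (3.2) by $\dot x^T/\mu$ and using the convexity of $f$, we obtain $\sum_i(\kappa_i+\rho_i^2)\le\sum_i\rho_i$. Equivalently,

$$\sum_{i=1}^m(y_i^2+4\kappa_i)\le m. \tag{3.6}$$

Thus the ratio (3.4) is at least $1-\chi(y_i)$, where

$$\chi(y)=\tfrac12\theta(1+y)+\tfrac18\theta^2(m-y^2). \tag{3.7}$$

The function $\chi$ increases for $y\le2/\theta$. If $m<m_\sigma$, then $y_i\le\sqrt m<2/\theta$, and so $\chi(y_i)\le\chi(\sqrt m)=\frac12\theta(1+\sqrt m)<1$. We have proved the following.

**Theorem 1.** *If $m<m_\sigma$, the alternative step from $x(\mu)$ does not fail for any admissible problem or any $\mu>0$.*

We also need an inequality which is familiar in linear programming (see Vavasis and Ye, 1996). Let $\nu<\mu$. Since $x(\nu)$ minimizes the convex function $f-\lambda(\nu)^Tc$,

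$$f(x(\mu))-\lambda(\nu)^Tc(x(\mu))\ge f(x(\nu))-m\nu.$$

Adding the same inequality with $\mu$ and $\nu$ exchanged gives

$$\lambda(\nu)^Tc(x(\mu))+\lambda(\mu)^Tc(x(\nu))\le m(\mu+\nu).$$

All terms on the left are positive, and therefore

$$\lambda_i(\nu)\le2m\,\lambda_i(\mu)\quad\text{for all }\nu<\mu. \tag{3.8}$$

Now $\dot\lambda_i/\lambda_i=1-\rho_i$, so (3.8) prevents any one $\rho_i$ from staying well above one for long. To obtain many failures with linear constraints, we must arrange for the same constraints to obstruct the step again and again.

## 4 Linear constraints

We first construct a family of linear programs and show how their trajectories may be reproduced by regular problems. Two choices of the parameters then give our two lower bounds. The upper bound comes last.

### 4.1 A folded trajectory

Let $m=M+2r$ for integers $M\ge2$ and $r\ge1$, and put $N_j=m/2-j$ for $0\le j\le r$. Choose real numbers $\tau_1,\dots,\tau_r$ and $\beta_1,\dots,\beta_M$ with

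$$\sum_{i=1}^M\beta_i=0,\qquad\sum_{i=1}^M\beta_i^2=M. \tag{4.1}$$

Define affine functions $p_j$ and $q_j$ of the variables $x_0,\dots,x_r$ by

$$p_0+q_0=x_0,\qquad p_0-q_0=\sqrt{N_0},\qquad p_j\pm q_j=e^{\mp\tau_j}(p_{j-1}\pm x_j)\quad(1\le j\le r).$$

Our linear program is

$$\begin{aligned}\text{minimize}\quad&f=\sqrt{N_0}\,x_0\\ \text{subject to}\quad&c_j^\pm=x_j\pm q_{j-1}\ge0,&&j=1,\dots,r,\\ &p_r+\beta_iq_r\ge0,&&i=1,\dots,M.\end{aligned} \tag{4.2}$$

We call the last $M$ constraints *terminal*. The values $c_j^\pm$ determine $x_1,\dots,x_r$ and $q_0$, and hence $x_0$, so $A$ has full column rank.

We have $f=p_0^2-q_0^2$ and $p_j^2-q_j^2=p_{j-1}^2-q_{j-1}^2-c_j^+c_j^-$. Therefore, for every $x$,

$$f=\sum_{j=1}^rc_j^+c_j^-+p_r^2-q_r^2. \tag{4.3}$$

This identity suggests looking for a curve on which each product $c_j^+c_j^-$ equals $\mu$. Let

$$F_j(\phi)=\operatorname{arcosh}\Bigl(\sqrt{N_{j-1}/N_j}\,\cosh\phi\Bigr)>0,$$

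which is a smoothed absolute value. Starting from $\phi_0=t$, define

$$\sinh\psi_j=\sqrt{N_{j-1}}\sinh\phi_{j-1},\qquad\phi_j=F_j(\phi_{j-1})-\tau_j. \tag{4.4}$$

Because $N_{j-1}-N_j=1$, we have $\sqrt{N_j}\sinh F_j(\phi_{j-1})=\cosh\psi_j$. Differentiation then gives

$$\phi_j'=\phi_{j-1}'\tanh\psi_j,\qquad\psi_j'=\sqrt{N_{j-1}}\,\frac{\cosh\phi_{j-1}}{\cosh\psi_j}\,\phi_{j-1}'. \tag{4.5}$$

In particular, the even function $F_j$ has slope strictly between $0$ and $1$ on $(0,\infty)$.

Consider the curve $\hat x(t)$ with $\hat x_0=\sqrt{N_0}\,e^{2t}$ and $\hat x_j=e^t\cosh\psi_j$ for $j\ge1$. We claim that, along it,

$$p_j\pm q_j=\sqrt{N_j}\,e^{t\pm\phi_j},\qquad c_j^\pm=e^{t\pm\psi_j}. \tag{4.6}$$

The first formula holds for $j=0$. If it holds for $j-1$, then $q_{j-1}=e^t\sinh\psi_j$, which gives the second formula. Moreover,

$$(p_{j-1},\hat x_j)=\sqrt{N_j}\,e^t\bigl(\cosh F_j(\phi_{j-1}),\ \sinh F_j(\phi_{j-1})\bigr),$$

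which gives the first formula for $j$.

**Lemma 2.** *(i) If half of the $\beta_i$ equal $1$ and the others equal $-1$, then (4.2) is admissible and its trajectory is $\hat x(t)$.*

*(ii) Let the $\beta_i$ satisfy (4.1), and suppose that $\phi_r(t_*)=0$. Then (4.2) is admissible, and the value of $y$ for the $i$-th terminal constraint at $t_*$ is $\beta_i\phi_r'(t_*)$.*

**Proof.** On the curve, put $v=q_r/p_r=\tanh\phi_r$. By (4.6), $c_j^+c_j^-=\mu$ and $M\mu=2p_r^2(1-v^2)$. When (4.3) is differentiated, the gradient of $c_j^+c_j^-$ therefore cancels that of $-\mu\log c_j^+-\mu\log c_j^-$. Wherever the terminal constraints are positive, we are left with

$$\nabla_x\Psi(\hat x(t),e^{2t})=2p_r\left[\nabla p_r-v\nabla q_r-\frac{1-v^2}{M}\sum_{i=1}^M\frac{\nabla p_r+\beta_i\nabla q_r}{1+\beta_iv}\right]. \tag{4.7}$$

In case (i), the terminal constraints are positive and the bracket vanishes for all $t$.

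In case (ii), the terminal constraints are positive near $t_*$. Expanding in $v$ and using (4.1), we see that the sum in (4.7) is $M(\nabla p_r-v\nabla q_r)+O(v^2)$. So (4.7) vanishes at $t_*$ together with its first derivative in $t$. Thus $\hat x(t_*)$ is a barrier minimizer, and the problem is admissible. Furthermore, $\hat x'(t_*)$ satisfies the same nonsingular linear system as the tangent to the trajectory, and hence equals it. The required value of $y$ is then the derivative of $\log(\cosh\phi_r+\beta_i\sinh\phi_r)$ at $t_*$. ∎

Part (ii) describes the trajectory only at certain points, so we need to know how quickly $y$ can change. For any admissible linear program, (3.2) says that $\rho=P\mathbf 1$, where $P$ is the orthogonal projector onto the range of $B=D[e^t/c_i]A$. Since $B'=-D[y_i]B$,

$$P'=-(I-P)D[y_i]P-PD[y_i](I-P).$$

By (3.6), $\|P'\|\le2\sqrt m$. As $y=(2P-I)\mathbf 1$, we obtain the data-independent bound

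$$\|y'\|\le4m. \tag{4.8}$$

### 4.2 Passing to simple bounds

**Lemma 3.** *Consider an admissible linear program with $m$ constraints and a compact interval of positive values of $\mu$. On this interval, its functions $c_i(x(\mu))$ and $y_i$ can be approximated uniformly, to any accuracy, by those of a regular problem with $m$ variables.*

**Proof.** Write $c(x)=Ax-b$, let $Z$ be the orthogonal projector onto the null space of $A^T$, and put $\bar\lambda=\lambda(1)>0$. In the variables $z=c(x)$, the barrier subproblem is to minimize

$$\Phi_\mu(z)=\bar\lambda^Tz-\mu\sum_i\log z_i\quad\text{subject to}\quad Z(z+b)=0.$$

For $\epsilon>0$, consider the strictly convex problem

$$\underset{z\ge0}{\text{minimize}}\quad\bar\lambda^Tz+\frac1{2\epsilon}\|Z(z+b)\|^2+\frac\epsilon2\|z\|^2. \tag{4.9}$$

To prove uniform convergence, it suffices to consider sequences $\epsilon\to0$ and $\mu\to\bar\mu>0$. Let $z$ be the corresponding barrier minimizers for (4.9), and let $\bar z=c(x(\bar\mu))$. Comparison with $\bar z$ gives

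$$\Phi_\mu(z)+\frac1{2\epsilon}\|Z(z+b)\|^2\le\Phi_{\bar\mu}(\bar z)+o(1).$$

Hence $z$ stays in a compact subset of the open orthant, and $Z(z+b)\to0$. Every limit point solves the original barrier subproblem, so $z\to\bar z$.

With $D=D[z_i]$, equation (3.2) for (4.9) becomes

$$\rho+\mu^{-1}D(\epsilon^{-1}Z+\epsilon I)D\rho=\mathbf 1.$$

Multiplying by $\rho^T$ shows that $\|\rho\|\le\sqrt m$ and $ZD\rho\to0$. Multiplying by $A^TD^{-1}$ shows that $A^TD^{-1}(\mathbf 1-\rho)\to0$. Thus $\rho$ converges to the orthogonal projection of $\mathbf 1$ onto the range of $D[1/\bar z_i]A$, which is its value for the linear program.

Now fix a small $\epsilon$. Add a small positive number to the linear coefficient of each variable which is zero at the solution of (4.9). The solution is unchanged and becomes strictly complementary. By continuity, the trajectory and its tangent change arbitrarily little on the given interval. ∎

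For regular problems, inexact inner minimization can also be accommodated. Suppose that the step from $x(\mu)$ makes some variable negative for every $(\mu,\sigma)$ in a compact subset of $(0,\infty)\times[0,1)$. By continuity of (3.1), the same holds for steps from all points within some fixed distance of $x(\mu)$. By strong convexity, it therefore holds whenever $\|\nabla_x\Psi\|\le\eta$, for some $\eta>0$.

Replacing $f(x)$ by $f(sx)$ rescales the variables. It multiplies barrier gradients by $s$ at corresponding points and does not affect failure. Taking $s$ large, we conclude that, for any prescribed bound on the tolerances $\omega^{(k)}$, the failures of the full step in Theorems 4 and 5 can be made to occur from *every* point satisfying (1.3).

### 4.3 The number of failures

The threshold in Theorem 1 is exact, and beyond it our lower bound doubles with every two further constraints.

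**Theorem 4.** *Let $0<\sigma<1$, $m>m_\sigma$ and $\mu^{(k)}=\sigma^k\mu^{(0)}$. There is a regular problem with $m$ variables on which the alternative step fails for at least $2^{(m-m_\sigma-5)/2}$ values of $k$.*

**Proof.** By (3.5) and Lemma 3, it suffices to find an admissible linear program for which $\max_iy_i>\sqrt{m_\sigma}$ at this many of the $\mu^{(k)}$. We may choose $\mu^{(0)}$ freely, since scaling $f$ rescales $\mu$.

If $m\le m_\sigma+3$, one failure is enough. Minimize $(\sum_ia_i)x$ over scalars $x$ subject to $1+a_ix\ge0$, where $a_1=\frac12(1+\sqrt m)$ and the other $a_i$ equal $\frac12$. Here $\sum_ia_i^2=\sum_ia_i$. So at $\mu=1$ we have $x=0$, $\dot x=1$ and $y_1=\sqrt m$.

Otherwise, let $r\ge1$ be the largest integer for which $M=m-2r$ satisfies $M-1>m_\sigma$. Then

$$r\ge\tfrac12(m-m_\sigma-3). \tag{4.10}$$

In (4.2), take $\beta_1=\sqrt{M-1}$ and $\beta_i=-1/\sqrt{M-1}$ for $i>1$. These satisfy (4.1). Let $T$ be a large integer multiple of $\frac12\log(1/\sigma)$, and set

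$$\tau_j=\tfrac12\log(N_{j-1}/N_j)+2^{r-j}T.$$

Start the outer iterations at $t=2^rT$, so that they visit every smaller integer multiple of $T$.

Fix an odd integer $\ell_0$ with $|\ell_0|<2^r$, and define $\ell_j=|\ell_{j-1}|-2^{r-j}$. By induction, $|\ell_j|<2^{r-j}$, and $\ell_j$ is odd for $j<r$. In particular, $\ell_r=0$. Put $s_0=1$ and $s_j=s_{j-1}\operatorname{sign}\ell_{j-1}$.

As $|\phi|\to\infty$, we have $F_j(\phi)=|\phi|+\frac12\log(N_{j-1}/N_j)+o(1)$. Since $\ell_{j-1}\neq0$, induction using (4.4) and (4.5) shows that, as $T\to\infty$,

$$\phi_j(\ell_0T+u)=\ell_jT+s_ju+o(1),\qquad\phi_j'(\ell_0T+u)=s_j+o(1),$$

uniformly for $|u|\le1$. Hence $\phi_r$ has a zero $t_*=\ell_0T+o(1)$ at which $\phi_r'=s_r+o(1)$. By Lemma 2(ii) and (4.8), the first terminal constraint has

$$y=s_r\sqrt{M-1}+o(1)\quad\text{at}\quad t=\ell_0T.$$

Changing the sign of $\ell_0$ changes that of $s_r$. So $s_r=1$ for exactly $2^{r-1}$ of the $2^r$ choices of $\ell_0$. For large $T$, each of these gives an outer iteration with $y>\sqrt{m_\sigma}$. The result follows from (4.10). ∎

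### 4.4 Uninterrupted failure

The failures just constructed are widely spaced, and a different sequence of parameters might miss them. We now give up a constant factor in the threshold and obtain a long interval with no such gaps.

**Theorem 5.** *Let $m=M+2r$, where $M\ge4$ is even and $r\ge1$. There are a regular problem with $m$ variables and an interval $\mathcal I=[\mu_-,\mu_+]$, whose logarithmic length $L=\log(\mu_+/\mu_-)$ satisfies*

$$2^{r+1}\le L\sqrt M\le2^{r+3}, \tag{4.11}$$

*with the following properties.*

*(i) For every $\mu\in\mathcal I$, we have $\max_iy_i>\sqrt{M/20}$. Consequently $x(\mu)+\alpha\,\delta x^A$ has a negative component whenever $\alpha(1-\sigma)\ge9/\sqrt M$.*

*(ii) Let $z(\mu)$ be a continuous curve with $\frac12\le z_i(\mu)/x_i(\mu)\le2$ for all $i$ and all $\mu\in\mathcal I$. Suppose that $\mathcal I$ is divided into $K$ closed subintervals, on each of which $z$ is a polynomial of degree at most $d$ in some continuous, strictly monotone function of $\mu$. Then $Kd\ge2^{r-1}\ge L\sqrt M/16$.*

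**Proof.** We work first with the linear program of Lemma 2(i).

*Choice of parameters.* Put $N=N_{r-1}=M/2+1$ and define $R$ by $\sinh R=N^{-1/2}$. Then

$$(N+1)^{-1/2}=\tanh R\le R\le N^{-1/2}. \tag{4.12}$$

Set $\tau_r=0$ and $R_{r-1}=R$. For $j=r-1,\dots,1$, define $\tau_j$ and $R_{j-1}>0$ by

$$\tau_j=F_j(0)+R_j,\qquad F_j(R_{j-1})=F_j(0)+2R_j.$$

The map $F_j-\tau_j$ sends $0$ to $-R_j$ and $\pm R_{j-1}$ to $R_j$. It takes each half of $[-R_{j-1},R_{j-1}]$ monotonically onto $[-R_j,R_j]$. Let $\mathcal I$ correspond to $|t|\le R_0$. Then $L=4R_0$, and $|\phi_j|\le R_j$ on $\mathcal I$ for all $j<r$.

For $1\le j<r$, the function $F_j$ has slope below one, satisfies $F_j(\phi)\ge|\phi|$, and has $\sinh F_j(0)=N_j^{-1/2}\le\sinh R$. It follows that $2R_j\le R_{j-1}\le2R_j+R$, and so

$$2^{r-1-j}R\le R_j\le(2^{r-j}-1)R\qquad(0\le j<r). \tag{4.13}$$

Together with (4.12) and $M/2\le N<N+1\le M$, this gives (4.11).

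*Separation of the folds.* Fix $t$ with $|t|\le R_0$. The number $R_j-|\phi_j|$ is the distance from $\phi_j$ to the nearer end of $[-R_j,R_j]$. The map $F_j-\tau_j$ does not increase distances, and it sends $0$ and $\pm R_{j-1}$ to these ends. Hence

$$R_j-|\phi_j|\le\min\bigl(|\phi_{j-1}|,\ R_{j-1}-|\phi_{j-1}|\bigr).$$

Applying this repeatedly, we find that

$$|\phi_i|+|\phi_j|\ge R_j\quad\text{for}\quad0\le i<j<r. \tag{4.14}$$

*One fold is always steep.* For $0\le j<r$, let

$$\Delta_j=(\phi_j')^2-(\phi_{j+1}')^2=\frac{(\phi_j')^2}{1+N_j\sinh^2\phi_j},$$

where the second equality comes from (4.4) and (4.5). We have $\phi_0'=1$, $|\phi_j'|\le1$ and $|\sinh\psi_r|\le1$. Therefore

$$\sum_{j=0}^{r-1}\Delta_j=1-(\phi_r')^2\ge1-\tanh^2\psi_r\ge\tfrac12. \tag{4.15}$$

For $j\le r-2$ we also have $N_j\ge N+1\ge R^{-2}$, so that $\Delta_j\phi_j^2\le R^2$.

Call an index $j\le r-4$ *low* if $|\phi_j|<R_j/2$. If $j\le r-4$ is not low, then $\Delta_j\le4R^2/R_j^2$. If $i$ is low and $j$ is the next low index, then (4.14) gives $|\phi_i|>R_j/2$, and so $\Delta_i\le4R^2/R_j^2$. No $j$ appears twice on the right of these bounds. By (4.13), the terms they cover sum to at most

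$$4\,(4^{-3}+4^{-4}+\cdots)=\tfrac1{12}.$$

At most four indices are not covered, namely the last low index and $r-3$, $r-2$ and $r-1$. By (4.15), one of them has $\Delta_j\ge\frac14(\frac12-\frac1{12})=\frac5{48}$. For this index, (4.5) gives

$$(\psi_{j+1}')^2=N_j\Delta_j\cosh^2\phi_j\ge\frac{5M}{96}>\frac M{20}. \tag{4.16}$$

By (4.6), the values of $y$ for the constraints $c_{j+1}^\pm$ are $\pm\psi_{j+1}'$. Thus $\max_iy_i\ge\sqrt{5M/96}$ throughout $\mathcal I$.

*Oscillation.* Each fold doubles the number of monotone passes. As $t$ crosses $[-R_0,R_0]$, the function $\phi_{r-1}$ therefore takes the values $\pm R$ alternately at $2^{r-1}+1$ points. At these points, $\sinh\psi_r=\pm1$ and

$$c_r^+/c_r^-=(1+\sqrt2)^{\pm2},\qquad\text{where}\quad(1+\sqrt2)^2>4. \tag{4.17}$$

*Conclusion.* Use Lemma 3 to choose a regular problem for which $\max_iy_i>\sqrt{M/20}$ on $\mathcal I$, and for which the ratios in (4.17) are still alternately above $4$ and below $\frac14$.

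If $\alpha\theta\ge9/\sqrt M$, then $\alpha\theta\max_i\rho_i>9/\sqrt{80}>1$. This proves (i).

For (ii), consider the difference of the two components of $z$ which correspond to $c_r^\pm$. It alternates in sign at the $2^{r-1}+1$ points above. After each of these points but the last, take the first zero of the difference. These $2^{r-1}$ zeros are distinct, and each lies in a subinterval on which the difference is not identically zero. Such a subinterval contains at most $d$ zeros. Hence $Kd\ge2^{r-1}$, and (4.11) completes the proof. ∎

The choice $M=m/2$, $r=m/4$ gives item 2 of the introduction. A method which adapts $\sigma$ so as to keep the full step feasible then needs $\Omega(2^{m/4})$ outer iterations to cross $\mathcal I$. Smaller values of $r$ give the same order $\sqrt m$ on shorter intervals. For instance, with $M=10^4$ and $r=9$, every $\sigma\le0.91$ fails throughout more than four decades of $\mu$.

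The order $\sqrt m$ cannot be improved. By Theorem 1, any reduction with $1-\sigma<2/(1+\sqrt m)$ is safe. Also, (3.6) gives $|\rho_i|\le\sqrt m$. Linear interpolation of the trajectory, with spacing $(\log2)/\sqrt m$ in $\log\mu$, therefore satisfies the conditions of part (ii) with $K=O(1+L\sqrt m)$.

### 4.5 An upper bound

For convex quadratic programs, the limiting behaviour of the tangent is understood even without strict complementarity (see Monteiro and Tsuchiya, 1996). Here we count all the failures, independently of the data.

We use Bézout's theorem in the following form (see Fulton, 1984). A square polynomial system whose equations have degrees at most $d_1,d_2,\dots$, each $d_j\ge1$, has at most $\prod_jd_j$ isolated complex solutions. Dedieu *et al.* (2005) used counts of this kind to study the curvature of the trajectory.

**Theorem 6.** *For an admissible convex quadratic program with $m$ linear constraints, and $\mu^{(k)}=\sigma^k\mu^{(0)}$, the alternative step from $x(\mu^{(k)})$ fails for at most*

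$$m(m+1)\,2^m\bigl(1+\sigma^{-1}\log2m\bigr)$$

*values of $k$.*

**Proof.** Fix $i$, and let $\mathcal S=\{\mu>0:\rho_i(\mu)\ge1/\theta\}$ be the set on which constraint $i$ causes failure. If $[\nu,\mu]\subset\mathcal S$, then integrating $\dot\lambda_i/\lambda_i=1-\rho_i$ and using (3.8) gives

$$\frac\sigma\theta\log\frac\mu\nu\le\log\frac{\lambda_i(\nu)}{\lambda_i(\mu)}\le\log2m. \tag{4.18}$$

So every component of $\mathcal S$ is a compact interval, possibly a single point, whose ends satisfy $\rho_i=1/\theta$. Since $\log(1/\sigma)\ge\theta$, each component contains at most $1+\sigma^{-1}\log2m$ of the $\mu^{(k)}$.

It remains to count the roots of $\rho_i=1/\theta$. Consider the following $n+m+1$ equations in $(x,\lambda,\mu)$:

$$g(x)=A^T\lambda,\qquad c_j(x)\lambda_j=\mu\quad(1\le j\le m),\qquad\det\begin{pmatrix}H&-A^T&0\\ D[\lambda_j]A&D[c_j(x)]&\mu\mathbf 1\\ a_i^T&0&c_i(x)/\theta\end{pmatrix}=0. \tag{4.19}$$

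The first $n$ are linear and the next $m$ have degree at most two. The last has degree at most $m+1$, because only $m+1$ rows of the matrix vary, and they do so affinely.

Let $J$ be the leading block of order $n+m$. This is the Jacobian of the first $n+m$ equations with respect to $(x,\lambda)$. It is nonsingular on the trajectory, since the Schur complement of $D[c_j]$ in $J$ is $\nabla_{xx}\Psi$. Near any point of the trajectory, the complex solutions of these $n+m$ equations therefore form a holomorphic curve parametrized by $\mu$.

On this curve, $J$ maps $(\dot x,\dot\lambda)$ to $(0,\mu\mathbf 1)$. The determinant in (4.19) thus equals $c_i(1/\theta-\rho_i)\det J$. By (4.18), the analytic function $\rho_i$ is not identically $1/\theta$. So each positive root of $\rho_i=1/\theta$ gives an isolated complex solution of (4.19).

There are consequently at most $(m+1)2^m$ roots, and $\mathcal S$ has at most this many components. Summing over $i$ gives the result. ∎

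## 5 Other constraints and weights

Theorem 6 needs no nondegeneracy assumption. We now show that it does depend on the constraints being linear and on the choice of weights.

### 5.1 Quadratic constraints

Consider an admissible problem with concave quadratic constraints. Its trajectory is defined by polynomial equations and inequalities. Each $y_i$ is thus a semialgebraic function of $\mu$, and it is bounded by (3.6). Such a function is monotone for small $\mu$ (see van den Dries, 1998), and so has a limit as $\mu\to0$.

This limit is at most one, for otherwise $\lambda_i$ would be unbounded, contrary to (3.8). By (3.7), the lower limit of the ratio (3.4) is therefore at least

$$1-\chi(1)=\sigma-\tfrac18\theta^2(m-1)=\tfrac18\theta^2\,(2m_\sigma-1-m). \tag{5.1}$$

Hence only finitely many steps fail if $m<2m_\sigma-1$.

For the converse, consider the problem

$$\text{minimize}\quad x_m\quad\text{subject to}\quad x_i\ge0\ \ (i<m),\qquad c_m=x_m-\tfrac12\sum_{i<m}x_i^2\ge0. \tag{5.2}$$

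Its solution is the origin, where the constraint gradients are independent and the second-order sufficiency conditions hold. Only strict complementarity is missing. The problem is admissible, with $x_i(\mu)=\sqrt\mu$ for $i<m$ and $c_m(x(\mu))=\mu$. Thus $\rho_m=1$ and $\kappa_m=(m-1)/4$. For the last constraint, the ratio (3.4) equals (5.1) at every $\mu$. We have proved the following.

**Theorem 7.** *Consider admissible problems with a convex quadratic objective and $m$ concave quadratic constraints, a fixed $\sigma$, and exact inner minimization. If $m<2m_\sigma-1$, the alternative step fails only finitely often on each of them. If $m\ge2m_\sigma-1$, it fails at every outer iteration on (5.2).*

For $m=2$, the second condition reads $\sigma\le5-2\sqrt6\approx0.101$. The common choice $\sigma=0.1$ therefore fails at every outer iteration on a problem with just two variables.

### 5.2 The weights of Jittorntrum and Osborne

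Jittorntrum and Osborne (1980) designed the update

$$w_i^{(k+1)}=\mu^{(k+1)}w_i^{(k)}/c_i(x^{(k)}) \tag{5.3}$$

to avoid errors of order $\sqrt\mu$, such as those in (5.2). With these weights, however, the alternative step can fail indefinitely even for simple bounds.

Given $\sigma$, let $\zeta=12/\theta^2$, and minimize the strictly convex function

$$f(x)=x_1+\frac12x_2^2+\frac1{2\zeta^2}x_3^2+\frac1{2\zeta^2}\Bigl(x_3+(\zeta-1)x_2-\frac\zeta\sigma x_1\Bigr)^2 \tag{5.4}$$

subject to $x\ge0$. For $k\ge1$, put

$$\mu^{(k)}=\sigma^{k+1},\qquad x^{(k)}=\sigma^k(\sigma,1,1)^T,\qquad w^{(k)}=(\sigma^{k+1},\ \sigma^{2k},\ \sigma^{2k}/\zeta^2)^T.$$

The last square in (5.4) vanishes at $x^{(k)}$, so $g(x^{(k)})=(1,\sigma^k,\sigma^k/\zeta^2)^T$. Hence $x^{(k)}$ minimizes $f-\sum_iw_i^{(k)}\log x_i$, and (5.3) holds.

Write $\delta x_i^A=-\xi_ix_i^{(k)}$. After multiplication by $-\sigma^{-2k}D[x_i^{(k)}]$, equation (3.1) becomes $(E+\zeta^{-2}vv^T)\xi=E\bar\xi$, where

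$$E=\operatorname{diag}(\sigma^{1-k},\,2,\,2/\zeta^2),\qquad v=(-\zeta,\ \zeta-1,\ 1)^T,\qquad\bar\xi=\Bigl(1-\sigma,\ \tfrac{1-\sigma^2}2,\ \tfrac{1-\sigma^2}2\Bigr)^T.$$

Here $v^T\bar\xi=-\frac12\zeta\theta^2=-6$ and $v^TE^{-1}v\le2\zeta^2$. The Sherman–Morrison formula gives

$$\xi_3=\bar\xi_3+\frac{\zeta^2}2\cdot\frac6{\zeta^2+v^TE^{-1}v}\ge\bar\xi_3+1>1.$$

The step thus makes $x_3$ negative, and we have the following result.

**Theorem 8.** *For every $\sigma\in(0,1)$, there are a strictly convex quadratic program with three nonnegative variables, initial weights and an initial parameter for which the method (5.3), with $\mu^{(k+1)}=\sigma\mu^{(k)}$ and exact inner minimization, has an infeasible alternative step at every outer iteration.*

The solution of (5.4) is not strictly complementary. Adding $\epsilon(x_2+x_3)$ to the objective makes it so and, by continuity, preserves any prescribed finite number of failures when $\epsilon>0$ is small. For these weights, then, no bound in terms of $m$ and $\sigma$ alone holds even for regular problems.

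## 6 Conclusions

For the traditional barrier function with exact inner minimization, the alternative step is always feasible on convex quadratic programs with fewer than $m_\sigma$ constraints. Above this threshold, and for fixed $\sigma$, the worst-case number of failures is finite but exponential in $m$. The exponential growth already occurs for nondegenerate bound-constrained problems. With concave quadratic constraints, failure can become permanent at a second exact threshold, $2m_\sigma-1$.

We have not determined the base of the exponential, which Theorems 4 and 6 place between $\sqrt2$ and $2$. Our longest examples involve ranges of $\mu$ far beyond those used in practice, and we have not bounded the condition numbers of the Hessians produced by Lemma 3. Finally, Theorem 5(ii) concerns methods which stay within a factor of two of the trajectory. It does not bound the number of inner iterations of a method which leaves that neighbourhood.
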